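\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\DDD}{\mathcal{D}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\Pb}{\bar\Pi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Blended Dynamics Theorems\\
for Multi-agent Systems under Rank-deficient Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A heterogeneous multi-agent system is considered on an undirected graph, with symmetric positive semi-definite coupling matrices that may be different and singular.
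Its vector fields are bounded and Lipschitz on bounded sets, uniformly in time.
Lee and Shim showed in three theorems that, for a large coupling gain $k$, such a system is governed by its blended dynamics whenever the latter is suitably stable.
We give a short proof of all three theorems, with no additional assumption.
The blended dynamics is written as a projection of the vector field onto the kernel of the coupling, and one elementary estimate compares it with the network.
Tikhonov's theorem and converse Lyapunov theorems are not needed.
When the blended dynamics is contractive, a single use of the estimate shows that, for initial states in a compact set, the error is $O(1/k)$ uniformly in time once the initial layer is subtracted.
The two theorems on compact attractors follow by repeating the estimate on successive time intervals.
\end{abstract}

\section{Introduction}

We consider $N$ agents with states $x_i\in\R^n$, $i=1,\dots,N$, that obey either
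\begin{subequations}\label{eq:agents}
\begin{equation}\label{eq:agentsa}
\dot x_i=f_i(t,x_i)+kB_i\sum_{j=1}^N\alpha_{ij}(x_j-x_i)
\end{equation}
or
\begin{equation}\label{eq:agentsb}
\dot x_i=f_i(t,x_i)+k\sum_{j=1}^N\alpha_{ij}(C_jx_j-C_ix_i).
\end{equation}
\end{subequations}
Here $k>0$ is the coupling gain, the $\alpha_{ij}$ are the weights of an undirected graph, and the matrices $B_i$ or $C_i$ are positive semi-definite.
Throughout, each $f_i$ is piecewise continuous in $t\ge0$ and locally Lipschitz in $x_i$ uniformly in $t$, and $f_i(\cdot,0)$ is bounded.
No agent is required to be stable.

\citet{LS20} associate with \eqref{eq:agents} a system that does not depend on $k$, the \emph{blended dynamics}.
Their main result consists of three theorems, each valid for a compact set of initial states and all sufficiently large $k$.
If the blended dynamics is contractive, the network eventually tracks its solution with any prescribed accuracy.
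If it has a uniformly asymptotically stable compact set, the network approaches any prescribed neighborhood of that set from the corresponding domain of attraction.
If this set is also locally exponentially stable and a vanishing condition holds on it, the network converges to the set.
These theorems extend the scalar result of \citet{Kim16} and are related to the emergent dynamics of \citet{PL17}.
Their use in distributed computation is surveyed in \citep{LS22}.

The only proof known to us of the three theorems in this generality is the original one.
It brings \eqref{eq:agents} to singularly perturbed form by an explicit change of coordinates, and invokes Tikhonov's theorem \citep[Theorem~11.1]{Kh02} on an initial time interval.
It then builds a composite Lyapunov function for each theorem.
Two of these functions come from converse Lyapunov theorems for sets, one of which has to be established for the purpose.

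Our goal is to replace these steps by two short ones.
The first is an inner product in which the coupling vanishes on one subspace and is strictly dissipative on its orthogonal complement (Proposition~\ref{prop:split}).
The second is an error estimate (Lemma~\ref{lem:main}).
Because the initial layer is subtracted exactly, this estimate holds from the initial time on, and no separate analysis of the transient is needed.
It has the same proof on finite and infinite horizons, and it is linear in the quantities that drive the network away from the blended dynamics.
For these reasons it serves for all three theorems.
From the theory of differential equations we use only existence, uniqueness, continuation, and continuous dependence of solutions.

The theorems are due to Lee and Shim, and the individual techniques also have precedents.
Writing a reduced system as a projected vector field is standard in geometric singular perturbation theory \citep{Fe79,LSW16}.
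Proposition~\ref{prop:split} is a variant of the fact that a product of two positive semi-definite matrices is diagonalizable with nonnegative eigenvalues \citep{HH91}.
Bounding the fast error and then feeding it into a contractive slow system is the method of \citet{DS13}, \citet{BS15}, and \citet{CBD23}.
Closest to our treatment of the contractive case is \citet{JLS26}, where this method and an exit-time argument give an asymptotic error of order $1/k$.
That work allows delays and balanced directed graphs, but it assumes identity coupling matrices and Lipschitz dependence on $t$, and it does not treat attractors.
\citet{HSL26} obtain bounds of the same order in discrete time, for globally Lipschitz agents and contractive blended dynamics.
Finally, deducing stability from closeness of trajectories on successive intervals is an idea found in \citep{MA00,TMN03} and in averaging theory \citep[Chapter~5]{SVM07}.
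What this paper contributes is a formulation in which these ideas prove the full result through one estimate.

Section~\ref{sec:proj} constructs the projection and the inner product.
The theorems are stated in Section~\ref{sec:behavior} and illustrated in Section~\ref{sec:cases}.
Appendix~\ref{app:proofs} contains their proofs.
Appendix~\ref{app:coord}, which the proofs do not use, verifies that our statements contain those of \citet{LS20}.

\emph{Notation:}
The Laplacian $\LL$ is defined by $(\LL y)_i=\sum_j\alpha_{ij}(y_i-y_j)$, and $\LL_n:=\LL\otimes I_n$.
We write $\col$ for vertical stacking and $\diag$ for a block diagonal matrix.
The Euclidean norm is $\|\cdot\|$, and $\|x\|_\AAA$ is the distance from $x$ to a set $\AAA$.
Positive semi-definite matrices are understood to be symmetric.

\section{Projection onto the Kernel of the Coupling}\label{sec:proj}

\subsection{Preliminaries}

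\begin{assumption}\label{as:graph}
The weights satisfy $\alpha_{ij}=\alpha_{ji}\ge0$, so that $\LL$ is positive semi-definite, and all $B_i$ (or all $C_i$) are positive semi-definite.
\end{assumption}

With $x:=\col(x_1,\dots,x_N)$ and $F(t,x):=\col(f_1(t,x_1),\dots,f_N(t,x_N))$, both systems in \eqref{eq:agents} read
\begin{equation}\label{eq:net}
\dot x=F(t,x)-kAx,\qquad A=GH,
\end{equation}
where $G$ and $H$ are positive semi-definite.
Indeed, $(G,H)=(\diag(B_1,\dots,B_N),\LL_n)$ for \eqref{eq:agentsa}, and $(G,H)=(\LL_n,\diag(C_1,\dots,C_N))$ for \eqref{eq:agentsb}.
The two cases need not be distinguished further.
On every ball, $F$ is bounded and Lipschitz in $x$, uniformly in $t$.

\begin{proposition}\label{prop:split}
Every nonzero $w\in\im A$ satisfies $w^\top Hw>0$ and $w^\top HAw>0$.
In particular, $\R^{nN}=\ker A\oplus\im A$.
\end{proposition}

\begin{proof}
Both $H$ and $HA=HGH$ are positive semi-definite. Let $w=GHy$.
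If $w^\top HGHw=0$, then $GHw=0$, and so $w^\top Hw=y^\top HGHw=0$.
If $w^\top Hw=0$, then $Hw=0$, so $(Hy)^\top G(Hy)=y^\top Hw=0$, and hence $w=GHy=0$.
This proves both inequalities.
The second gives $\ker A\cap\im A=\{0\}$, and the two dimensions add up to $nN$.
\end{proof}

\subsection{An Inner Product for \eqref{eq:net}}

Let $\Pi$ be the projection onto $\ker A$ along $\im A$, and let $\Pb:=I-\Pi$, so that $\Pi A=A\Pi=0$.
Given any inner product $\ip{\cdot}{\cdot}_o$ on $\ker A$, define
\begin{equation}\label{eq:ip}
\ip{x}{y}:=\ip{\Pi x}{\Pi y}_o+(\Pb x)^\top H(\Pb y),\qquad |x|:=\ip{x}{x}^{1/2}.
\end{equation}
By Proposition~\ref{prop:split}, this is an inner product on $\R^{nN}$, and it makes $\Pi$ and $\Pb$ orthogonal projections.
By the same proposition and compactness of the unit sphere, there is $\lambda>0$ such that
\begin{equation}\label{eq:gap}
\ip{w}{Aw}\ge\lambda|w|^2,\quad\text{and hence}\quad |e^{-tA}w|\le e^{-\lambda t}|w|,
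\qquad\forall w\in\im A,\ t\ge0.
\end{equation}

\section{Behavior under Strong Coupling}\label{sec:behavior}

The \emph{blended dynamics} is the system
\begin{equation}\label{eq:blend}
\dot\zeta=\Pi F(t,\zeta),\qquad\zeta\in\ker A.
\end{equation}
Let $x(t,k)$ be the solution of \eqref{eq:net} with gain $k$ and initial state $x(0)$.
We denote by $\xi$ the solution of \eqref{eq:blend} with $\xi(0)=\Pi x(0)$, and we call $\tilde\xi(t):=e^{-tA}\Pb x(0)$ the \emph{initial layer}.
It decays exponentially by \eqref{eq:gap}.

\begin{proposition}\label{prop:limit}
Let Assumption~\ref{as:graph} hold.
If $\xi$ exists for all $t\ge0$, then $\lim_{k\to\infty}x(t,k)=\xi(t)$ for each $t>0$.
\end{proposition}

Results on the infinite horizon require one of the following standard properties.

\begin{definition}\label{def:stab}
Below, $\zeta$ ranges over the solutions of \eqref{eq:blend} with arbitrary initial time $s\ge0$.
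\begin{enumerate}
\item[(i)] The blended dynamics is \emph{contractive} if, for some $\gamma>0$ and some inner product $\ip{\cdot}{\cdot}_o$ on $\ker A$,
\begin{equation}\label{eq:contr}
\ip{u}{\Pi F(t,y+u)-\Pi F(t,y)}_o\le-\gamma\ip{u}{u}_o,\qquad\forall y,u\in\ker A,\ t\ge0.
\end{equation}
In this case we use that inner product in \eqref{eq:ip}.
\item[(ii)] A nonempty compact set $\AAA\subset\ker A$ is \emph{uniformly asymptotically stable} if two conditions hold.
First, for each $\varepsilon>0$ there is $\delta>0$ such that $\|\zeta(s)\|_\AAA\le\delta$ implies $\|\zeta(t)\|_\AAA\le\varepsilon$ for all $t\ge s$.
Second, for some $r>0$, $\|\zeta(s+t)\|_\AAA\to0$ as $t\to\infty$, uniformly over $s\ge0$ and $\|\zeta(s)\|_\AAA\le r$.
The \emph{domain of attraction} consists of the states $\zeta(0)$ for which $\zeta$ exists on $[0,\infty)$ and $\|\zeta(t)\|_\AAA\to0$.
\item[(iii)] The set $\AAA$ is \emph{locally exponentially stable} if there are $r,\nu>0$ and $c\ge1$ such that $\|\zeta(s)\|_\AAA\le r$ implies $\|\zeta(t)\|_\AAA\le ce^{-\nu(t-s)}\|\zeta(s)\|_\AAA$ for all $t\ge s$.
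\end{enumerate}
\end{definition}

The theorems are numbered as in \citep{LS20}.

\begin{theorem}\label{thm:contr}
Let Assumption~\ref{as:graph} hold, and let \eqref{eq:blend} be contractive.
For every compact $K\subset\R^{nN}$ there are $k^*,c^*>0$ such that, whenever $k>k^*$ and $x(0)\in K$, the solution of \eqref{eq:net} exists on $[0,\infty)$ and
\[
\|x(t,k)-\xi(t)-\tilde\xi(kt)\|\le c^*/k,\qquad\forall t\ge0.
\]
In particular, given $\eta>0$, we have $\limsup_{t\to\infty}\|x(t,k)-\xi(t)\|\le\eta$ for all $k>\max\{k^*,c^*/\eta\}$.
\end{theorem}

The next theorem replaces contraction by the existence of an attractor.

\begin{theorem}\label{thm:set}
Let Assumption~\ref{as:graph} hold, and let a nonempty compact set $\AAA\subset\ker A$ be uniformly asymptotically stable for \eqref{eq:blend}.
Let $K\subset\R^{nN}$ be a compact set such that $\Pi K$ lies in the domain of attraction.
For all $\eta,\tau>0$ there are $k^*,T>0$ such that, whenever $k>k^*$ and $x(0)\in K$, the solution of \eqref{eq:net} exists on $[0,\infty)$ and
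\begin{align}
\|x(t,k)-\xi(t)-\tilde\xi(kt)\|&\le\eta,\qquad\forall t\in[0,\tau],\label{eq:set1}\\
\|x(t,k)\|_\AAA&\le\eta,\qquad\forall t\ge T.\label{eq:set2}
\end{align}
\end{theorem}

The residual error $\eta$ disappears under two further conditions.

\begin{theorem}\label{thm:exp}
Let $\AAA$ and $K$ satisfy the hypotheses of Theorem~\ref{thm:set}, and suppose that
\begin{enumerate}
\item[(1)] $AF(t,a)=0$ for all $a\in\AAA$ and $t\ge0$,
\item[(2)] $\AAA$ is locally exponentially stable for \eqref{eq:blend}.
\end{enumerate}
Then there is $k^*>0$ such that, whenever $k>k^*$ and $x(0)\in K$, the solution of \eqref{eq:net} exists on $[0,\infty)$ and $\|x(t,k)\|_\AAA\to0$ exponentially as $t\to\infty$.
\end{theorem}

\begin{remark}
\citet{LS20} also assume that the graph is connected and that $f_i$ is continuously differentiable in $x_i$.
Neither is used in the proofs below.
Connectedness matters when one computes $\Pi$, and thus when one draws conclusions about synchronization.
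\end{remark}

\section{Special Cases}\label{sec:cases}

In this section we consider \eqref{eq:agentsa} on a connected graph.

\subsection{Positive Definite Coupling}

If every $B_i$ is positive definite, then $\ker A=\{x:x_1=\dots=x_N\}$ and $\im A=\{x:\sum_iB_i^{-1}x_i=0\}$.
Hence each block of $\Pi x$ equals $(\sum_iB_i^{-1})^{-1}\sum_iB_i^{-1}x_i$.
With $\zeta=\col(y,\dots,y)$, the system \eqref{eq:blend} becomes
\[
\dot y=\Big(\sum_{i=1}^NB_i^{-1}\Big)^{-1}\sum_{i=1}^NB_i^{-1}f_i(t,y),
\]
which is the weighted average found in \citep[Section~4.2]{LS20}.

\subsection{Two Scalar Agents}

Take $N=2$, $n=1$, $B_1=B_2=\alpha_{12}=1$, $f_1=-x_1+1$, $f_2=-x_2-1$, and $x(0)=0$.
The blended dynamics $\dot y=-y$ is contractive, and $\xi=\tilde\xi=0$.
On the other hand, $x_1(t,k)=-x_2(t,k)\to1/(1+2k)$ as $t\to\infty$.
The order $1/k$ in Theorem~\ref{thm:contr} therefore cannot be improved in general.

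\section{Conclusion}

The three blended dynamics theorems follow from one comparison between the network and its projection onto the kernel of the coupling.
Contraction allows the comparison to be made once, on the whole time axis, and an attractor allows it to be restarted indefinitely.
The graph and the coupling matrices enter the argument only through Proposition~\ref{prop:split}.
As in the original theorems, the threshold $k^*$ depends on the set of initial states and on global information about the network.

\appendix

\section{Proofs}\label{app:proofs}

All norms on $\R^{nN}$ are equivalent, so we may use the norm $|\cdot|$ of \eqref{eq:ip}, and the associated distance $|\cdot|_\AAA$, in both hypotheses and conclusions.
We write $x(t)$ for $x(t,k)$.

We need the usual comparison inequality. For absolutely continuous $y$, continuous $g\ge0$, and $\mu\in\R$,
\begin{equation}\label{eq:comp}
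\ip{y}{\dot y}\le\mu|y|^2+g|y|\ \text{ a.e.}
\quad\Longrightarrow\quad
|y(t)|\le e^{\mu(t-s)}|y(s)|+\int_s^te^{\mu(t-\theta)}g(\theta)\,d\theta\quad(t\ge s).
\end{equation}
To see this, note that the derivative of $(e^{-2\mu t}|y|^2+\varepsilon)^{1/2}$ is at most $e^{-\mu t}g$, integrate, and let $\varepsilon\downarrow0$.

\begin{lemma}\label{lem:main}
Let $\rho>0$ and $0<T\le\infty$. If $T=\infty$, suppose that \eqref{eq:blend} is contractive.
Then there are $\kappa,k_0>0$ with the following property.
Let $k>k_0$, $s\ge0$, and $|x(s)|\le\rho$.
Suppose that the solution $\zeta$ of \eqref{eq:blend} with $\zeta(s)=\Pi x(s)$ exists and satisfies $|\zeta|\le\rho$ on $\II:=[s,s+T)$.
Then the solution $x$ of \eqref{eq:net} exists on $\II$, and
\begin{equation}\label{eq:main}
|x(t)-\zeta(t)-b(t)|\le\frac{\kappa\Delta}{k}\le\frac{k_0}{k},\qquad\forall t\in\II,
\end{equation}
where $b(t):=e^{-k(t-s)A}\Pb x(s)$ and $\Delta:=|\Pb x(s)|+\sup_{t\in\II}|\Pb F(t,x(t))|$.
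\end{lemma}

\begin{proof}
Let $\bar F$ and $\ell$ be a bound and a Lipschitz constant for $F$ on the ball $|x|\le2\rho+1$.
Put $\mu:=\ell$ if $T<\infty$, and $\mu:=-\gamma$ if $T=\infty$.
In either case some finite $\Gamma$ bounds both $e^{\mu t}$ and $\int_0^te^{\mu\theta}d\theta$ for $0\le t<T$.
Set $\kappa:=(1+\ell\Gamma)/\lambda$ and $k_0:=\kappa(\rho+\bar F)$.

Write $x-\zeta-b=u+v$ with $u\in\ker A$ and $v\in\im A$. Then $u(s)=v(s)=0$ and
\[
\dot v=-kAv+\Pb F(t,x),\qquad \dot u=\Pi F(t,x)-\Pi F(t,\zeta).
\]
Let $\II'=[s,s')\subset\II$ be the largest such interval on which $x$ exists and $|u|+|v|<1$.
On $\II'$, the points $x$, $\zeta$, and $\zeta+u$ lie in the above ball, so $\sigma:=\sup_{\II'}|\Pb F(t,x)|\le\bar F$.
Using \eqref{eq:gap} for $\dot v$, and adding and subtracting $\Pi F(t,\zeta+u)$ in $\dot u$, we obtain
\[
\ip{v}{\dot v}\le-k\lambda|v|^2+\sigma|v|,\qquad
\ip{u}{\dot u}\le\mu|u|^2+\ell(|b|+|v|)|u|.
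\]
Here the term $\mu|u|^2$ comes from the Lipschitz bound if $T<\infty$, and from \eqref{eq:contr} if $T=\infty$.
Since $\int_s^\infty|b|\le|b(s)|/(k\lambda)$ by \eqref{eq:gap}, two applications of \eqref{eq:comp} give
\[
|v(t)|\le\frac{\sigma}{k\lambda},\qquad
|u(t)|\le\ell\int_s^te^{\mu(t-\theta)}\big(|b(\theta)|+|v(\theta)|\big)\,d\theta\le\ell\Gamma\,\frac{|b(s)|+\sigma}{k\lambda}.
\]
Thus $|u|+|v|\le\kappa(|b(s)|+\sigma)/k\le k_0/k<1$ on $\II'$.
If $s'<s+T$, the bounded solution $x$ would continue beyond $s'$ with $|u|+|v|<1$, contrary to the choice of $\II'$.
Hence $\II'=\II$, so that $|b(s)|+\sigma=\Delta$, and \eqref{eq:main} follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:limit}}

Fix $t>0$. Apply Lemma~\ref{lem:main} with $s=0$, $T=t+1$, and a number $\rho$ that bounds $|x(0)|$ and $\max_{[0,T]}|\xi|$.
It gives $|x(t)-\xi(t)|\le\rho e^{-k\lambda t}+k_0/k$, which tends to zero as $k\to\infty$. \qed

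\subsection{Proof of Theorem \ref{thm:contr}}

By \eqref{eq:contr} with $y=0$, we have $\ip{\xi}{\dot\xi}\le-\gamma|\xi|^2+g|\xi|$, where $g:=\sup_t|F(t,0)|$.
Choose $\rho>\max_{x\in K}|x|+g/\gamma$.
By \eqref{eq:comp}, $\xi$ exists and satisfies $|\xi|\le\rho$ on $[0,\infty)$.
The claim is now Lemma~\ref{lem:main} with $s=0$ and $T=\infty$. \qed

\subsection{Proof of Theorem \ref{thm:set}}

Since $\AAA\subset\ker A$ and $\Pi$ is orthogonal,
\begin{equation}\label{eq:pyth}
|x|_\AAA^2=|\Pi x|_\AAA^2+|\Pb x|^2.
\end{equation}
By Definition~\ref{def:stab}(ii), there are $r>0$ and a bounded function $\beta$ with $\lim_{t\to\infty}\beta(t)=0$ such that
\begin{equation}\label{eq:beta}
|\zeta(t)|_\AAA\le\beta(t-s),\qquad\forall t\ge s,
\end{equation}
for every $s\ge0$ and every solution of \eqref{eq:blend} with $|\zeta(s)|_\AAA\le r$.
After enlarging $\beta$, we may assume that \eqref{eq:beta} also holds when $s=0$ and $\zeta(0)\in\Pi K$.
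Indeed, each such solution satisfies $|\zeta(t_0)|_\AAA<r$ at some time $t_0$.
By continuous dependence, the solutions that start near it are uniformly bounded on $[0,t_0]$ and satisfy the same inequality at $t_0$, after which \eqref{eq:beta} applies to them.
Finitely many of these neighborhoods cover $\Pi K$.

Let $x(0)\in K$, and call $s$ a \emph{restart time} if $s=0$ or $|x(s)|_\AAA\le r$.
By \eqref{eq:pyth}, the bound \eqref{eq:beta} holds at every restart time for the solution with $\zeta(s)=\Pi x(s)$.
Hence Lemma~\ref{lem:main} applies at all restart times with a single $\rho$, which depends only on $K$, $\AAA$, $r$, and $\sup\beta$.
Taking $s=0$ and the horizon $\tau+1$ proves \eqref{eq:set1} for large $k$.

For \eqref{eq:set2}, we may assume $\eta\le r$. Choose $T>0$ with $\beta\le\eta/2$ on $[T,\infty)$, and use the lemma with horizon $2T$.
If $s$ is a restart time, then $x$ exists on $[s,s+2T)$ and
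\[
|x(t)|_\AAA\le\frac\eta2+\rho e^{-k\lambda T}+\frac{k_0}{k}\le\eta,\qquad\forall t\in[s+T,s+2T),
\]
once $k$ exceeds a threshold that is independent of $s$ and of $x(0)\in K$.
In particular, $s+T$ is again a restart time.
Induction over $s=0,T,2T,\dots$ gives existence on $[0,\infty)$ and \eqref{eq:set2}. \qed

\subsection{Proof of Theorem \ref{thm:exp}}

Take $r,\nu,c$ from Definition~\ref{def:stab}(iii), choose $T$ with $ce^{-\nu T}\le1/4$, and put $\rho:=\max_{a\in\AAA}|a|+cr$.
Suppose that $d:=|x(s)|_\AAA\le r$ at some time $s$.
For $k>k_0$, Lemma~\ref{lem:main} with horizon $2T$ and \eqref{eq:pyth} give
\begin{equation}\label{eq:window}
|x(t)|_\AAA\le\big(ce^{-\nu(t-s)}+e^{-k\lambda(t-s)}\big)d+\frac{\kappa\Delta}{k},\qquad\forall t\in[s,s+2T).
\end{equation}
On this interval $x$ stays in the ball of radius $2\rho+1$, which contains $\AAA$ and on which $F$ has Lipschitz constant $\ell$.
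Condition (1) says that $\Pb F$ vanishes on $\AAA$, so $|\Pb F(t,x)|\le\ell|x|_\AAA$ in that ball.
Inserting \eqref{eq:window} into the definition of the finite number $\Delta$ yields
\[
\Delta\le d+\ell(c+1)d+\ell\kappa\Delta/k.
\]
For $k\ge2\ell\kappa$ we therefore have $\Delta\le c'd$, where $c':=2+2\ell(c+1)$.
Then \eqref{eq:window} gives
\[
|x(t)|_\AAA\le\Big(\frac14+e^{-k\lambda T}+\frac{\kappa c'}{k}\Big)d\le\frac d2,\qquad\forall t\in[s+T,s+2T),
\]
once $k$ exceeds a threshold that is independent of $s$ and $x(s)$.
By Theorem~\ref{thm:set} with $\eta=r$, there is a time $s$ at which $|x(s)|_\AAA\le r$ for all large $k$ and all $x(0)\in K$.
By induction, $|x(t)|_\AAA\le2^{-j}r$ on $[s+jT,s+(j+1)T)$ for every $j\ge1$. \qed

\section{Agreement with the Original Statements}\label{app:coord}

\citet{LS20} state their results in particular coordinates.
We recall their definitions and check that their blended dynamics is \eqref{eq:blend} written in a basis of $\ker A$.
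Their graph is connected, so $\ker\LL$ consists of the constant vectors.

They choose block diagonal matrices $W$, $Z$, $\Lambda$ such that $[W\ Z]$ is orthogonal, $\Lambda$ is positive definite, and $U:=W\Lambda$ satisfies $UU^\top=\diag(B_1,\dots,B_N)$, or $UU^\top=\diag(C_1,\dots,C_N)$.
They also choose an orthogonal matrix $[V\ \bar V]$ with $\im V=\ker(\LL_nU)$.
Put
\begin{gather*}
Y:=U\bar V,\qquad Q:=Y^\top\LL_nY,\qquad \Theta:=\LL_nYQ^{-1},\\
J:=[\,Z-Y\Theta^\top Z,\ \ UV\,],\qquad R:=\col(Z^\top,\ V^\top\Lambda^{-1}W^\top).
\end{gather*}
The matrix $Q$ is invertible, because $w^\top Qw=0$ forces $\bar Vw\in\ker(\LL_nU)=\im V$ and hence $w=0$.
In their notation, $\bar V\Theta^\top Z$ is $L$ and $UV$ is $1_N\otimes M$.

For \eqref{eq:agentsa}, their blended dynamics and limiting solution are, with $z$ denoting the whole blended state,
\begin{equation}\label{eq:orig}
\dot z=RF(t,Jz),\qquad z(0)=Rx(0),\qquad \xi=Jz.
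\end{equation}
Given an attractor $\AAA_z$ of \eqref{eq:orig} and a subset $\DDD_z$ of its domain of attraction, their theorems use the sets $\AAA_x=J\AAA_z$ and $\DDD_x=J\DDD_z+\im Y$, and the vanishing condition $\Theta^\top F=0$ on $\AAA_x$.
For \eqref{eq:agentsb}, their formulas are the same with $(J,R,Y,\Theta)$ replaced by $(R^\top,J^\top,\Theta,Y)$.

We claim that in both cases
\begin{equation}\label{eq:dict}
A=YQ\Theta^\top,\qquad \Theta^\top Y=I,\qquad RJ=I,\qquad JR=I-Y\Theta^\top.
\end{equation}
The second case is the transpose of the first, so consider \eqref{eq:agentsa}.
Since $\LL_nUV=0$,
\[
A=U(VV^\top+\bar V\bar V^\top)U^\top\LL_n=YY^\top\LL_n=YQ\Theta^\top,
\]
and $\Theta^\top Y=I$ by the definition of $Q$.
Let $E:=[Z,\ UV]$. Then $J=(I-Y\Theta^\top)E$, because $\Theta^\top UV=0$.
Orthogonality of $[W\ Z]$ and $[V\ \bar V]$ gives $RE=I$, $RY=0$, and $ER=I-Y\bar V^\top\Lambda^{-1}W^\top$.
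Together with $(I-Y\Theta^\top)Y=0$, these yield the last two identities in \eqref{eq:dict}.

By \eqref{eq:dict}, $\im Y=\im A$, $\ker\Theta^\top=\ker A$, and $JR=\Pi$.
Thus $z\mapsto Jz$ is an isomorphism onto $\ker A$ that carries \eqref{eq:orig} to \eqref{eq:blend} with $\xi(0)=\Pi x(0)$, and it preserves all the stability properties.
With $\AAA=\AAA_x$, the inclusion $K\subset\DDD_x$ means that $\Pi K\subset J\DDD_z$, and the vanishing condition is condition (1) of Theorem~\ref{thm:exp}.
Finally, their contraction hypothesis is that the Jacobian $D$ of $z\mapsto RF(t,Jz)$ satisfies $H_cD+D^\top H_c\le-\lambda_cH_c$ everywhere, for a constant positive definite $H_c$ and some $\lambda_c>0$.
Integration along a segment gives \eqref{eq:contr} with $\ip{Jz}{Jz'}_o:=z^\top H_cz'$ and $\gamma=\lambda_c/2$.
Proposition~\ref{prop:limit} and Theorems~\ref{thm:contr}--\ref{thm:exp} therefore imply the statements with the same numbers in \citep{LS20}, for both \eqref{eq:agentsa} and \eqref{eq:agentsb}.

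\end{document}
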